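# Privacy in Index Coding: Hardness of Approximation for Binary $k$-Limited-Access Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-limited-access scheme re-encodes a given binary linear index code so that each of the $n$ clients needs at most $k$ transmissions, and therefore learns at most $k$ rows of the coding matrix. Karmoose, Song, Cardone and Fragouli proposed heuristics for minimizing the number $T_k$ of transmissions on a given instance. This paper shows that the minimum is hard to approximate. First, let $k$ be part of the input. There is an absolute constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm distinguishes instances with $T_k\le n^{1-2c}$ from instances that need more than $cn$ transmissions, even with the access limit relaxed to $(1+c)k$. Second, let $k\ge2$ be fixed. Approximating $T_k$ within any constant factor is then NP-hard, and a factor $2^{\log^{1-\varepsilon}n}$ cannot be achieved in polynomial time unless NP has quasi-polynomial-time algorithms. The case $k=2$ relies on the recent Unique Games Theorem.

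## I. Introduction

Index coding lets a server exploit the side information of its clients to serve all of them with few broadcast transmissions [4]. A client who sees the coding matrix, however, also learns something about what the other clients hold and want. Karmoose, Song, Cardone and Fragouli [1]–[3] introduced $k$-limited-access schemes to restrict this leakage. The server replaces a code with $T$ transmissions by one with $T_k\ge T$ transmissions, from which each client can decode by adding at most $k$. Each client is shown only the rows that it uses.

Geometrically, we are given $n$ vectors that span a $T$-dimensional binary space. We seek the fewest vectors such that each given vector is a sum of at most $k$ of them. When $n=2^T-1$, the construction in [1] is order-optimal. For smaller $n$, the optimum depends on the instance, and [1] proposes two algorithms that exploit its structure. Successive Circuit Removing (SCR) uses a number of transmissions that is linear in $n$ for fixed $k$. Branch-Search does better in experiments, but its running-time bound is exponential. This raises the question of whether a server can efficiently find a short scheme whenever one exists.

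We answer this question negatively, under standard complexity assumptions. Our contributions are the following.

1. When $k$ is part of the input, $T_k$ cannot be approximated in polynomial time within $n^c$, for an absolute $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. More strongly, an efficient algorithm cannot guarantee more than a constant-factor gain over the $n$ uncoded transmissions, even when a polynomial gain is available (Theorem IV.1).
2. For every fixed $k\ge2$, approximating $T_k$ within any constant is NP-hard, and approximating it within $2^{\log^{1-\varepsilon}n}$ is quasi-NP-hard. Under the Exponential Time Hypothesis (ETH), a constant factor requires time doubly exponential in $T$, as exhaustive search does (Theorem V.1). For $k=2$ these statements use the Unique Games Theorem [10].

To our knowledge, no hardness of approximation was known for $T_k$. The closest earlier result is the APX-hardness of the analogous problem over the positive integers with $k=2$ [11], [12].

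Section II states the problem and the results that we use. Section III gives two tools. Sections IV and V treat general and fixed $k$, and Section VI reviews related work.

## II. Problem Formulation and Previous Results

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\triangle$ for symmetric difference. Vectors are binary, and logarithms and entropies are in base 2. When a vector $\mathbf y$ is divided into blocks, $\mathbf y^{(v)}$ is its block $v$.

**Index Coding.** We use the model of [1]. A binary linear index code is given by a matrix $\mathbf G$ of rank $T$ with $n$ distinct nonzero rows. Row $\mathbf g_i$ is the combination of messages from which client $i$ extracts its request. A $k$-limited-access scheme is a matrix $\mathbf A_k$, together with a choice, for each $i$, of at most $k$ of its rows whose sum is $\mathbf g_i$.

**Problem Formulation.** Let $T_k(\mathbf G)$ be the least possible number of rows of $\mathbf A_k$. An algorithm *approximates $T_k$ within a factor $C$* if it outputs a number between $T_k(\mathbf G)$ and $C\,T_k(\mathbf G)$. Constructing a scheme of such a length is at least as hard.

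It makes no difference whether the rows of $\mathbf A_k$ must lie in the row space of $\mathbf G$, since we can apply a linear projection onto that space. Hence $T_k(\mathbf G)$ is unchanged when an injective linear map is applied to the rows. Up to such a map, every $\mathbf G$ is a code for an instance with distinct requests. To see this, append for each $i$ a copy of a column in which $\mathbf g_i$ has a one. Let client $i$ request the message of this new column and hold the other messages in the support of its row.

A *dictionary* is a finite set $\mathcal D$ of vectors that contains $\mathbf 0$. We write $k\mathcal D$ for the set of sums of $k$ elements of $\mathcal D$, with repetitions allowed. The smallest dictionary with all rows of $\mathbf G$ in $k\mathcal D$ has size $T_k(\mathbf G)+1$.

**Previous Results.** The bounds in [1]–[3] give
$$(n+1)^{1/k}-1\le T_k(\mathbf G)\le\min\{n,\;k2^{\lceil T/k\rceil}\}.$$
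For fixed $k$, uncoded transmission therefore approximates $T_k$ within $O(n^{1-1/k})$. Our reductions use the following four facts.

- **(F1)** [5] There are constants $B$ and $\beta_0>0$ for which the following is NP-hard. Given triples on $3q$ points, with each point in at most $B$ triples, distinguish the case in which $q$ of them are disjoint from the case in which at most $(1-\beta_0)q$ are.
- **(F2)** [7] For each $\varepsilon>0$, given binary linear equations with three variables each, it is NP-hard to distinguish the case in which a $1-\varepsilon$ fraction can be satisfied from the case in which at most $2/3$ can.
- **(F3)** [8], [9] There is an absolute $\alpha_0<1$ such that, for every two-player projection game of value at most $8/9$ and every $t\ge1$, the $t$-fold parallel repetition has value at most $\alpha_0^t$.
- **(F4)** [10, Theorem 1.1] For all $\varepsilon,\delta\in(0,1/2)$ there is a $\sigma$ for which the following is NP-hard. Given a bipartite graph with an equation $x(u)+x(v)=c_e$ over $\mathbb F_2^\sigma$ on each edge $e=uv$, distinguish the case in which a $1-\varepsilon$ fraction can be satisfied from the case in which at most a $\delta$ fraction can.

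Fact (F4) is the Unique Games Theorem, which is available as a preprint. We need it only for $k=2$. We use (F1) through a standard gadget [6].

**Lemma II.1.** *There are constants $\Delta\ge4$ and $\beta\in(0,1)$ for which the following is NP-hard. Given a graph with $3k$ vertices and maximum degree at most $\Delta$, distinguish the case in which it has $k$ disjoint triangles from the case in which it has at most $(1-\beta)k$.*

**Proof:** Take an instance of (F1) with $r=O(q)$ triples. For each triple $\{x_1,x_2,x_3\}$, add nine vertices $s_i,s_i',u_i$, $i\in[3]$. Add the edges of the triangles $\{x_i,s_i,s_i'\}$, $\{s_i,s_i',u_i\}$ and $\{u_1,u_2,u_3\}$. The graph has no other triangles, and $k=q+3r$.

The nine vertices of a gadget can be covered by three triangles. A gadget contains four disjoint triangles in exactly one way, which also uses $x_1,x_2,x_3$, and it never contains five. So the maximum number of disjoint triangles is $3r$ plus the maximum number of disjoint triples. ∎

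## III. Lists and Sampling

The difficulty in bounding $T_k$ from below is that a scheme may use arbitrary vectors, with arbitrary cancellations among them. Our first tool shows that some information survives every cancellation.

For $x\in\mathbb F_{2^h}$ and an integer $d\ge1$, let
$$\mathbf a_x=(1,x,x^2,\dots,x^{2d-1}),\tag{1}$$
written as a binary vector of length $2dh$. By the Vandermonde determinant, any $2d$ or fewer of these vectors are linearly independent.

**Lemma III.1.** *Let $\mathcal D$ be a dictionary, let $K\ge1$, and let $v$ be a block of length $2dh$. One can give each $\mathbf y\in K\mathcal D$ a list $L_v(\mathbf y)\subseteq\mathbb F_{2^h}$ of size at most $d|\mathcal D|^{K/d}$ such that, for all $\mathbf y,\mathbf y'\in K\mathcal D$,*
$$(\mathbf y+\mathbf y')^{(v)}=\mathbf a_x\quad\Longrightarrow\quad x\in L_v(\mathbf y)\cup L_v(\mathbf y').$$

**Proof:** Let $\mathcal Y=\{\mathbf y^{(v)}:\mathbf y\in K\mathcal D\}$, so that $|\mathcal Y|\le|\mathcal D|^K$. Join two points of $\mathcal Y$ by an edge with label $x$ if their sum is $\mathbf a_x$. The edges at any point have distinct labels.

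Suppose that a nonempty induced subgraph has minimum degree $\delta>d|\mathcal Y|^{1/d}$. From any of its points there are at least $\delta(\delta-1)\cdots(\delta-d+1)$ walks of length $d$ with distinct labels. These walks use at least $\binom\delta d$ different sets of labels. By linear independence, different sets lead to different endpoints. This is impossible, because $\binom\delta d\ge(\delta/d)^d>|\mathcal Y|$.

We can therefore delete the points one at a time, always choosing a point of current degree at most $d|\mathcal Y|^{1/d}$. Let $L_v(\mathbf y)$ consist of the labels of the edges deleted together with $\mathbf y^{(v)}$. Every edge is recorded at one of its endpoints. ∎

The second tool turns a hard distribution of rows into a hard instance with few clients.

**Lemma III.2.** *Let $\mathbf g$ be a random vector with $\Pr[\mathbf g\in K\mathcal D]\le p$ for every dictionary of size at most $s+1$. If the rows of $\mathbf G$ are $n\ge2s$ independent copies of $\mathbf g$, then*
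$$\Pr[T_K(\mathbf G)\le s]\le 2^n(s+1)^{Ks}p^{n/2}.$$

**Proof:** If $T_K(\mathbf G)\le s$, then $\mathbf G=\mathbf H\mathbf X$, where $\mathbf H$ is an $n\times s$ matrix with at most $K$ ones per row. Let $I$ index a row basis of $\mathbf H$, so that $|I|\le s$. Let $\mathbf X'$ be the lexicographically first solution of $\mathbf H_I\mathbf X'=\mathbf G_I$. Every row of $\mathbf H$ is a combination of the rows in $I$, and hence $\mathbf H\mathbf X'=\mathbf G$.

There are at most $2^n(s+1)^{Ks}$ pairs $(I,\mathbf H_I)$. For a fixed pair, $\mathbf X'$ depends only on $\mathbf G_I$, if it exists. The other rows of $\mathbf G$ number at least $n/2$ and are independent of $\mathbf G_I$. Each is a sum of at most $K$ rows of $\mathbf X'$ with probability at most $p$. A union bound completes the proof. ∎

## IV. Polynomial Hardness for General $k$

**Theorem IV.1.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$, a randomized polynomial-time reduction maps a 3SAT formula to a pair $(\mathbf G,k)$ with $k,T\le n^\varepsilon$ such that:*

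*(a) if the formula is satisfiable, then $T_k(\mathbf G)\le n^{1-2c}$;*

*(b) otherwise, $T_{\lfloor(1+c)k\rfloor}(\mathbf G)>cn$ with probability $1-o(1)$.*

**Corollary IV.2.** *Let $k$ be part of the input, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No polynomial-time algorithm approximates $T_k$ within $n^c$. Moreover, none finds a $\lfloor(1+c)k\rfloor$-limited-access scheme with at most $cn$ transmissions on every instance with $T_k\le n^{1-2c}$ and $n$ sufficiently large.*

The first statement follows because $n^c\cdot n^{1-2c}<cn$ for large $n$. The second follows because a proposed scheme can be checked in polynomial time. In particular, no polynomial-time rule for choosing circuits in SCR, or for searching in Branch-Search, can guarantee $o(n)$ transmissions on these instances.

### A. The construction

Let $(\mathcal V,\mathcal E)$ be a graph from Lemma II.1, so that $|\mathcal V|=3k$ and $|\mathcal E|\le3\Delta k/2$. By taking disjoint copies, we may assume that $k$ is large. Let $C_0$ be the absolute constant of Lemma IV.3 below, and put
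$$\gamma=\beta/16,\qquad t=\lceil12\Delta/\beta\rceil.$$
Choose an integer constant $A>\Delta$ so large that $\theta=3\Delta/A$ satisfies
$$\theta\bigl(1+(t+1)\Delta C_0\bigr)\le\beta/4.\tag{2}$$
Set $c=\gamma/(12A)$. For a large constant $C$, define
$$w=\lceil C\log k\rceil,\qquad \lambda=(3A-3)w+\lfloor\gamma w\rfloor,\qquad n=2^\lambda,$$
$$K=\lfloor(1+c)k\rfloor,\qquad d=3Akw,\qquad\Lambda=2d.$$
These choices give
$$\lambda\le3Aw,\qquad K\lambda\le(3A-3+2\gamma)kw\le d,\qquad 3K\le3k+\theta k.\tag{3}$$
If $C\ge10/\gamma$ and $k$ is large, we also have $2k\le2^{\gamma w/2}$ and
$$(K+1)8^K(1+3\Lambda)^{3k}\le2^{\gamma kw},\qquad t^K(t+1)^{3k}\le2^{\gamma kw}.\tag{4}$$

Place a string of $w$ bits on each edge, and a string of $(A-\deg v)w$ bits on each vertex $v$. Let $\rho$ be the collection of all these strings. It has
$$N=3Akw-|\mathcal E|w$$
bits. The *label* $\rho_v$ is the concatenation of the strings on $v$ and on its incident edges, in a fixed order. Each label has $Aw$ bits. Using (1) with $h=Aw$, define a vector with one block for each vertex:
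$$\mathbf g(\rho)=(\mathbf a_{\rho_v})_{v\in\mathcal V}.$$
The rows of $\mathbf G$ will be $n$ random vectors of this form.

**Example:** Suppose that the server wants each client to obtain three particular blocks from a single transmission. If the three vertices form a triangle, their labels share three edge strings and have $2^{(3A-3)w}$ joint values. The server can send all of these, using far fewer than $n$ transmissions. If the vertices form a path, there are $2^{(3A-2)w}>n$ joint values. A partition into triangles thus gives a short scheme. We must prove the converse for arbitrary dictionaries.

### B. Small dictionaries cover few rows

Consider a representation of $\mathbf g(\rho)$ by $K$ summands. By Lemma III.1, however we split the summands into two groups, each label is listed by the sum of one of the groups. A counting argument will show that $j$ summands typically cannot list many more than $3j$ labels. The next lemma, proved in Appendix 1, deduces from these two properties that individual summands behave as if they held groups of at most three vertices.

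**Lemma IV.3.** *There is an absolute constant $C_0$ with the following property. Let $|\mathcal V|=3k$ and $3k\le3K\le3k+\eta$. Suppose that sets $\kappa(J)\subseteq\mathcal V$, indexed by $J\subseteq[K]$, satisfy:*

*(i) $\kappa(J)\cup\kappa([K]\setminus J)=\mathcal V$ for every $J$;*

*(ii) $|\kappa(J_1)\cup\kappa(J_2)\cup\kappa(J_3)|\le3|J|+\eta$ whenever $J_1,J_2,J_3\subseteq J$.*

*Then there are disjoint sets $\mathcal V_1,\dots,\mathcal V_K$, each of size at most three, that cover all but $C_0\eta$ elements of $\mathcal V$. Moreover, with $\mathcal V_J=\bigcup_{j\in J}\mathcal V_j$, they satisfy $|\kappa(J)\triangle\mathcal V_J|\le C_0\eta$ for every $J$.*

**Lemma IV.4.** *Suppose that the graph has at most $(1-\beta)k$ disjoint triangles. For every dictionary with $|\mathcal D|\le n$, a uniform $\rho$ satisfies*
$$\Pr[\mathbf g(\rho)\in K\mathcal D]\le2^{-\gamma kw}.$$

**Proof:** Take the lists $L_v$ of Lemma III.1. They depend only on $\mathcal D$, and by (3) they have size at most $\Lambda$. We say that $\mathbf y$ *lists* $v$ if $\rho_v\in L_v(\mathbf y)$.

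*1) Few summands list few vertices.* Call $\rho$ *irregular* if, for some $0\le j\le K$, there are $j$ elements of $\mathcal D$ and three subsums of them that together list more than $3j+\theta k$ vertices.

For a given $j$, there are at most $n^j8^K$ choices of the elements and subsums. There are then at most $(1+3\Lambda)^{3k}$ choices of the listed set $\mathcal S$ and of its labels. The labels of $\mathcal S$ involve at least $|\mathcal S|Aw-|\mathcal E|w$ distinct bits of $\rho$. The probability that they take prescribed values is therefore at most
$$2^{-(3j+\theta k)Aw+|\mathcal E|w}\le n^{-j}\,2^{-3\Delta kw/2}.$$
Summing over $j$ and using (4), we find that $\rho$ is irregular with probability at most $2^{-kw}$.

*2) A regular representation cuts many edges.* Let $\rho$ be regular, and suppose that $\mathbf g(\rho)=\mathbf b_1+\dots+\mathbf b_K$ with $\mathbf b_j\in\mathcal D$. Put $\mathbf y_J=\sum_{j\in J}\mathbf b_j$, and let $\kappa(J)$ be the set of vertices listed by $\mathbf y_J$. Lemma III.1 gives condition (i) of Lemma IV.3, and regularity gives (ii) with $\eta=\theta k$. We obtain cells $\mathcal V_1,\dots,\mathcal V_K$.

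A cell contains at most two edges unless it is a triangle. So the number of edges inside cells is at most
$$2K+(1-\beta)k\le(3-\beta+\theta)k.$$
Partition $[K]$ at random into $t$ sets $J_1,\dots,J_t$. An edge between different cells has both ends in the same $\mathcal V_{J_i}$ with probability $1/t$. Fix a partition for which this happens to at most $|\mathcal E|/t\le\beta k/8$ edges.

The sets $\mathcal W_i=\kappa(J_i)\cap\mathcal V_{J_i}$ are disjoint, and together they miss at most $(t+1)C_0\theta k$ vertices. By (2), the number $x$ of edges that join different sets $\mathcal W_i$ satisfies
$$\begin{aligned}x&\ge|\mathcal E|-(3-\beta+\theta)k-\beta k/8-(t+1)\Delta C_0\theta k\\&\ge|\mathcal E|-3k+\beta k/2.\end{aligned}\tag{5}$$

*3) Each cut edge is described twice.* For every regular $\rho$ with $\mathbf g(\rho)\in K\mathcal D$, fix a representation and a *pattern* $(J_i,\mathcal W_i)_{i\in[t]}$ as in step 2. By (4), there are at most $2^{\gamma kw}$ patterns. Suppose that one pattern belongs to $2^{N-\delta}$ values of $\rho$, and let $\rho$ now be uniform on these values. We bound $\delta$ from below.

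Let $Z_i=(\mathbf y_{J_i},(\rho_v)_{v\in\mathcal W_i})$. Since $\mathbf y_{J_i}$ lists all of $\mathcal W_i$,
$$H(Z_i)\le|J_i|\lambda+|\mathcal W_i|\log\Lambda.$$
Let $R_i$ consist of the strings on the edges between $\mathcal W_i$ and $\mathcal W_1\cup\dots\cup\mathcal W_{i-1}$. It is a function of $Z_i$, and it is also a function of $(Z_1,\dots,Z_{i-1})$. Hence
$$H(Z_i\mid Z_1,\dots,Z_{i-1})\le H(Z_i\mid R_i)=H(Z_i)-H(R_i).$$
The variables $R_1,\dots,R_t$ comprise $xw$ bits of $\rho$. The remaining bits have entropy at most $N-xw$, so $\sum_iH(R_i)\ge xw-\delta$. Finally, $Z_1,\dots,Z_t$ determine $\mathbf g(\rho)$, and thus $\rho$. The chain rule gives
$$N-\delta\le K\lambda+3k\log\Lambda-xw+\delta.$$
By (5), $N+xw\ge(3A-3+8\gamma)kw$. Using (3) and (4), we conclude that
$$2\delta\ge(8\gamma-2\gamma-\gamma)kw=5\gamma kw.$$
Summing over the patterns and adding the irregular values gives
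$$\Pr[\mathbf g(\rho)\in K\mathcal D]\le2^{-3\gamma kw/2}+2^{-kw}\le2^{-\gamma kw}.\qquad∎$$

**Proof of Theorem IV.1:** Take $n$ independent uniform values of $\rho$, and use the vectors $\mathbf g(\rho)$ as the rows of $\mathbf G$. Two rows coincide with probability at most $n^22^{-N}=o(1)$. In that event, output any $n$ distinct vectors of the form $\mathbf g(\rho)$ instead.

Since $n=k^{O(1)}$, the reduction runs in polynomial time. Also $n\ge k^C$ and $T\le3k\cdot2dAw=O(k^2\log^2k)$. So $k,T\le n^\varepsilon$ when $C$ is large enough. The constant $c$ does not depend on $C$.

Suppose that the graph is partitioned into $k$ triangles. For each triangle and each joint value of its labels, transmit the vector that has the corresponding three blocks and is zero elsewhere. Every $\mathbf g(\rho)$ is a sum of $k$ such vectors, and therefore
$$T_k(\mathbf G)\le k2^{(3A-3)w}\le n2^{-\gamma w/2}\le n^{1-\gamma/(6A)}=n^{1-2c}.$$

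In the other case, combine Lemma IV.4 with Lemma III.2 for $s=\lfloor cn\rfloor$. By (3),
$$\Pr[T_K(\mathbf G)\le cn]\le2^{\,n+3Akw\cdot cn-\gamma kwn/2}+o(1)=2^{\,n-\gamma kwn/4}+o(1)=o(1).\qquad∎$$

## V. Hardness for Every Fixed $k$

The access limit in Theorem IV.1 grows with $n$. We now consider constant limits, which reveal the least to each client. They include the case $k=2$ evaluated numerically in [1].

**Theorem V.1.** *Fix $k\ge2$. The following statements hold, with (F4) used when $k=2$.*

*(a) For every constant $C$, approximating $T_k$ within $C$ is NP-hard, even when $T=O(\log n)$.*

*(b) For every $\varepsilon>0$, no deterministic polynomial-time algorithm approximates $T_k$ within $2^{\log^{1-\varepsilon}n}$, unless NP has deterministic quasi-polynomial-time algorithms.*

*(c) Under ETH, for every constant $C$ there is a $\delta>0$ such that no deterministic algorithm approximates $T_k$ within $C$ in time $2^{2^{\delta T}}$ times a polynomial in the input length.*

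Exhaustive search examines $2^{2^T}$ sets of vectors [1]. Part (c) shows that a doubly exponential dependence on $T$ remains necessary for approximation.

The proof passes through systems of equations. A *$k$-partite system* $\Psi$ has disjoint sets of variables $\mathcal U_1,\dots,\mathcal U_k$, which take values in $\mathbb F_2^r$. It has a multiset of equations $e$ of the form
$$x(u_1(e))+\dots+x(u_k(e))=\mathbf c_e,\qquad u_j(e)\in\mathcal U_j.$$
Let $\operatorname{val}(\Psi)$ be the largest fraction of the equations that one assignment satisfies. We call $\Psi$ *$\ell$-coverable* if there are sets $X(u)\subseteq\mathbb F_2^r$ such that:

- $\mathbf c_e\in X(u_1(e))+\dots+X(u_k(e))$ for every equation $e$;
- for each $j$, the average of $|X(u_j(e))|$ over the equations is at most $\ell$.

The next lemma is proved in Appendix 2.

**Lemma V.2.** *There is an absolute $\alpha<1$ with the following property. Fix $k\ge2$ and $\xi>0$. Given a 3SAT formula of size $s$ and an integer $t\ge1$, one can deterministically construct, in time $s^{O(t)}$, a $k$-partite system with $r=O(t)$. The system is $(1+\xi)^t$-coverable if the formula is satisfiable, and has value at most $\alpha^t$ otherwise. The case $k=2$ uses (F4).*

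**Lemma V.3.** *Fix $k\ge2$. From a $k$-partite system $\Psi$ with $Q\ge2$ equations, one can compute in polynomial time an integer $P$ and a matrix $\mathbf G$, with $Q\le n\le Q^{O(1)}$ and $T\le r+O(\log Q)$, such that*
$$T_k(\mathbf G)\ge\frac{P}{16k}\operatorname{val}(\Psi)^{-1/k}.\tag{6}$$
*If $\Psi$ is $\ell$-coverable, then also $T_k(\mathbf G)\le k\ell P$.*

**Proof:** By repeating all equations equally often, we may assume that $Q$ is large in terms of $k$. Put
$$M=Q^{12k},\qquad P=MQ,\qquad d=2k(12k+2).$$
Give a variable that occurs in $f$ equations $Mf$ *copies*. Each part $\mathcal U_j$ then has $P$ copies. Identify the copies in each part with distinct elements of $\mathbb F_{2^h}$, where $h=\lceil\log P\rceil$. The rows of $\mathbf G$ are the distinct vectors
$$(\mathbf a_{\rho_1},\dots,\mathbf a_{\rho_k},\mathbf c_e),\tag{7}$$
where $e$ is an equation and $\rho_j$ is a copy of $u_j(e)$. The bounds on $n$ and $T$ follow.

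Suppose that $\Psi$ is $\ell$-coverable. For each copy $x$ of $u\in\mathcal U_j$ and each $\mathbf z\in X(u)$, transmit the vector with $\mathbf a_x$ in block $j$, with $\mathbf z$ in the last block, and with zeros elsewhere. There are at most $k\ell P$ such vectors, and each row (7) is a sum of $k$ of them.

To prove (6), take an optimal dictionary $\mathcal D$ and write $|\mathcal D|=SP$. Since $\operatorname{val}(\Psi)\ge1/Q$, we may assume that $S\le Q$. Thus $|\mathcal D|\le Q^{12k+2}$, and Lemma III.1 gives lists $L_1,\dots,L_k$ of size at most $d\sqrt Q\le Q$.

Fix a representation $\mathbf b_1+\dots+\mathbf b_k$ of each row. Choose a random row by choosing $e$ uniformly and then its copies uniformly and independently. Each $\rho_j$ is uniform on $P$ copies, and each tuple $(\rho_1,\dots,\rho_k)$ has probability at most $M^{-k}$. We will use the estimate
$$|\mathcal D|^{k-1}M^{-k}\le Q^{-10k-2}.\tag{8}$$
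All $o(1)$ terms below refer to $Q\to\infty$.

*1) Matching summands to blocks.* Let $\mathcal D_j(x)=\{\mathbf b\in\mathcal D:x\in L_j(\mathbf b)\}$. The mean of $|\mathcal D_j(\rho_j)|$ is at most $SQ\le Q^2$. So, with probability at least $1-k/Q$, all $k$ sets $\mathcal D_j(\rho_j)$ have size at most $Q^3$. Among the rows with this property, we exclude two kinds.

Suppose first that some summand lies in none of these sets. By Lemma III.1, the sum $\mathbf y$ of the other $k-1$ summands has $\rho_j\in L_j(\mathbf y)$ for all $j$. This accounts for at most $|\mathcal D|^{k-1}Q^k$ tuples.

Suppose next that two summands lie in the same set $\mathcal D_j(\rho_j)$. Reorder so that they are $\mathbf b_1$ and $\mathbf b_k$. The row is determined by $\mathbf b_1,\dots,\mathbf b_{k-1}$, the index $j$, the copy $\rho_j\in L_j(\mathbf b_1)$, and $\mathbf b_k\in\mathcal D_j(\rho_j)$. This accounts for at most $k|\mathcal D|^{k-1}Q^4$ tuples.

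By (8), both kinds have probability $o(1)$. For every remaining row, we can order the summands so that $\rho_j\in L_j(\mathbf b_j)$ for all $j$.

*2) Making the matching unique.* Call a vector $\mathbf z$ *popular* for block $j$ if, for at least $Q^{9k}$ copies $x$, the vector $\mathbf z+\mathbf a_x$ is block $j$ of an element of $\mathcal D$. For a row that remains after step 1, put
$$\mathbf z_j=\mathbf b_j^{(j)}+\mathbf a_{\rho_j}=\sum_{i\ne j}\mathbf b_i^{(j)}.$$
The summands $\mathbf b_i$ with $i\ne j$ determine $\mathbf z_j$, and leave at most $Q$ choices for each $\rho_i$ with $i\neq j$. If $\mathbf z_j$ is not popular, they also leave fewer than $Q^{9k}$ choices for $\rho_j$. By (8), the probability that this occurs for some $j$ is at most $kQ^{-3}$.

For distinct $\mathbf z,\mathbf z'$, at most one unordered pair $\{x,x'\}$ satisfies $\mathbf a_x+\mathbf a_{x'}=\mathbf z+\mathbf z'$, by linear independence. So the sets $\{\mathbf z+\mathbf a_x\}_x$ and $\{\mathbf z'+\mathbf a_x\}_x$ share at most two points. If block $j$ had $R=2Q^{3k+2}$ popular vectors, we would get
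$$|\mathcal D|\ge RQ^{9k}-R^2>Q^{12k+2}.$$
Hence it has fewer than $R$.

Call a copy $x$ in part $j$ *ambiguous* if, for some $x'$, the vector $\mathbf a_x+\mathbf a_{x'}$ is a sum of two distinct vectors popular for block $j$. At most $R^2=o(P)$ copies are ambiguous. Put $\mathcal D_j^*(x)=\emptyset$ for ambiguous $x$, and otherwise put
$$\mathcal D_j^*(x)=\{\mathbf b\in\mathcal D:\ \mathbf b^{(j)}+\mathbf a_x\text{ is popular for block }j\}.$$
For fixed $j$ these sets are disjoint, since a common element of two of them would make both copies ambiguous. We have shown that, with probability $1-o(1)$, $\mathbf b_j\in\mathcal D_j^*(\rho_j)$ for every $j$.

*3) Extracting an assignment.* By disjointness, the mean of $|\mathcal D_j^*(\rho_j)|$ is at most $S$. Markov's inequality now shows that, with probability at least $1/2$, every set $\mathcal D_j^*(\rho_j)$ contains $\mathbf b_j$ and has size at most $4kS$.

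Independently for each variable $u\in\mathcal U_j$, choose a uniform copy $x$ and then a uniform element of $\mathcal D_j^*(x)$. Assign to $u$ the last block of this element, or zero if the set is empty. For a uniform equation, the chosen copies have the distribution used above. The equation is satisfied whenever the chosen elements are $\mathbf b_1,\dots,\mathbf b_k$. Therefore
$$\operatorname{val}(\Psi)\ge\tfrac12(4kS)^{-k}.$$
This gives $S\ge\operatorname{val}(\Psi)^{-1/k}/(8k)$. Since $T_k(\mathbf G)=|\mathcal D|-1\ge SP/2$, we obtain (6). ∎

**Proof of Theorem V.1:** Apply Lemma V.2 with $1+\xi\le\alpha^{-1/(2k)}$, and then Lemma V.3. We obtain $n\le s^{O(t)}$ and $T=O(t\log s)$. The lower bound for unsatisfiable formulas exceeds the upper bound for satisfiable ones by a factor of at least
$$\alpha^{-t/(2k)}/(16k^2).$$

For (a), take $t$ to be a large constant. Then $r=O(1)$, so $T=O(\log Q)=O(\log n)$.

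For (b), take $t=\lceil\log^a s\rceil$, where the constant $a$ satisfies $(a+1)(1-\varepsilon)<a$. The reduction runs in quasi-polynomial time, and $\log n=O(\log^{a+1}s)$. The gap $2^{\Omega(\log^as)}$ exceeds $2^{\log^{1-\varepsilon}n}$ for large $s$.

For (c), use the instances of (a), which have $T=O(\log s)$. For small $\delta$ we have $2^{\delta T}\le s^{1/4}$. A formula on $\nu$ variables without repeated clauses has $s=O(\nu^3\log\nu)$. It would thus be decided in time $2^{o(\nu)}$, contrary to ETH. ∎

Both theorems concern the model of [1], in which $\mathbf G$ is given and the transmissions are binary sums of whole messages. They do not address a server that may also redesign $\mathbf G$. The exponent $c$ that we obtain is small, and we do not know whether a polynomial factor is NP-hard for fixed $k$.

## VI. Related Work

Limited-access schemes were introduced in [2] and developed in [1] and [3]. These works give bounds, universal constructions and heuristics. Locally decodable index codes [18] impose a similar restriction, but allow the code itself to be optimized.

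For integers and $k=2$, the smallest additive basis of a given set was studied by Erdős and Newman [14] and by Alon, Bukh and Sudakov [15], from an extremal point of view. Its computational version, sumset cover, is APX-hard [11], [12], which rules out approximation within some constant. Abboud, Fischer, Safier and Wallheimer [13] proved that deciding whether a set is exactly a sumset is NP-complete.

The connection with dictionary learning was pointed out in [1]. Tillmann [16] proved quasi-NP-hardness of approximation within $2^{\log^{1-\varepsilon}m}$ for a real version in dimension $m$. There the dictionary has a prescribed size, and the total sparsity is minimized. We minimize the size, so our lower bounds must hold for dictionaries much larger than the dimension. The quantity $T_k$ is also the space of a $k$-probe linear data structure, which Dvir, Golovnev and Weinstein [17] study as the outer dimension. Our theorems apply to that parameter over $\mathbb F_2$.

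Several ingredients adapt known ideas. Lemma III.1 is a version of the hypercube isoperimetry behind lower bounds for two-query linear locally decodable codes [19]. Lemma III.2 is a sample compression argument in the sense of Littlestone and Warmuth [23]. Lemma IV.3 uses linearity testing and self-correction [20], [21], and is akin to Farah's stability results for approximate homomorphisms [22]. Appendix 2 uses the Fourier analysis of Håstad [7] with Hadamard tables, as in Khot [24], and a degree reduction in the style of Moshkovitz and Raz [25].

## Appendix 1

We prove Lemma IV.3. All implicit constants are absolute.

*The map $\kappa$ is almost linear.* Conditions (i) and (ii) give
$$3|J|-2\eta\le|\kappa(J)|\le3|J|+\eta.\tag{9}$$
Let $I$ and $J$ be disjoint. The set $\kappa(J)\cup\kappa([K]\setminus I)$ has size at most $3(K-|I|)+\eta$, and together with $\kappa(I)$ it covers $\mathcal V$. Hence
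$$|\kappa(I)\cap\kappa(J)|\le3K+2\eta-3k\le3\eta.$$
By (9), it follows that $|\kappa(I)\triangle\kappa(J)|\ge3|I\cup J|-10\eta$.

Both $\kappa(I)\triangle\kappa(J)$ and $\kappa(I\cup J)$ lie in $\kappa(I)\cup\kappa(J)\cup\kappa(I\cup J)$, which has size at most $3|I\cup J|+\eta$. They miss at most $11\eta$ and $3\eta$ of its elements, respectively. So they differ in at most $14\eta$ elements.

For arbitrary $I$ and $J$, apply this to the three pairs formed from $I\setminus J$, $J\setminus I$ and $I\cap J$. We get
$$|\kappa(I)\triangle\kappa(J)\triangle\kappa(I\triangle J)|\le42\eta.\tag{10}$$

*It is close to a linear map.* For $v\in\mathcal V$, let $f_v(J)=-1$ if $v\in\kappa(J)$, and $f_v(J)=1$ otherwise. Let $\delta_v$ be the probability that $f_v(I)f_v(J)f_v(I\triangle J)=-1$, for independent uniform $I$ and $J$. By (10), $\sum_v\delta_v\le42\eta$. Fourier expansion and Parseval's identity give
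$$1-2\delta_v=\sum_S\widehat f_v(S)^3\le\max_S\widehat f_v(S).$$
So there is a set $S_v\subseteq[K]$ such that $f_v(J)\ne(-1)^{|J\cap S_v|}$ for at most a $\delta_v$ fraction of the sets $J$.

Let $\chi(J)=\{v:|J\cap S_v|\text{ is odd}\}$. Then $\chi(J)=\chi(I)\triangle\chi(I\triangle J)$, and the mean of $|\kappa(I)\triangle\chi(I)|$ over uniform $I$ is at most $42\eta$. For fixed $J$, the set $I\triangle J$ is also uniform. Using (10) and averaging over $I$, we obtain
$$|\kappa(J)\triangle\chi(J)|\le126\eta\quad\text{for every }J.\tag{11}$$

*Almost every $S_v$ is a singleton.* Let $n_1$ count the vertices with $|S_v|=1$, and let $n_2$ count those with $|S_v|\ge2$. Taking $J=[K]$ in (9) and (11) shows that $n_1+n_2\ge3k-128\eta$.

Now put each element of $[K]$ in $J$ independently with probability $1/4$. Then $v\in\chi(J)$ with probability $(1-2^{-|S_v|})/2$. By (9) and (11),
$$\frac{n_1}4+\frac{3n_2}8\le\mathbb E|\chi(J)|\le\frac{3K}4+127\eta.$$
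Thus $n_2=O(\eta)$. The disjoint sets $\mathcal V_j=\{v:S_v=\{j\}\}$ therefore cover all but $O(\eta)$ vertices, and $|\kappa(J)\triangle\mathcal V_J|=O(\eta)$ for every $J$.

*Large cells can be discarded.* For $J=\{j:|\mathcal V_j|\ge4\}$, inequality (9) gives
$$|\mathcal V_J|\le3|J|+O(\eta)\le\tfrac34|\mathcal V_J|+O(\eta).$$
So $|\mathcal V_J|=O(\eta)$. Replacing these cells by empty sets proves the lemma. ∎

## Appendix 2

We prove Lemma V.2 with $\alpha=(1+\sqrt{\alpha_0})/2\ge\alpha_0$. It suffices to treat $k=2$ and $k=3$. For larger $k$, add $k-3$ new variables to every equation, each forming its own part and having $X(u)=\{\mathbf 0\}$. The value does not change, because their sum can be absorbed into the variables of $\mathcal U_1$.

**The case $k=3$.** Take equations $e:\ z_{v_1}+z_{v_2}+z_{v_3}=b_e$ from (F2), with $\varepsilon\le\xi$. Put
$$\mathbf h_1=(1,0),\quad\mathbf h_2=(0,1),\quad\mathbf h_3=(1,1),\qquad b_{e,1}=b_{e,2}=0,\quad b_{e,3}=b_e.$$
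The solutions of $e$ are the triples $(\langle\mathbf h_p,\mathbf w\rangle+b_{e,p})_{p\in[3]}$ with $\mathbf w\in\mathbb F_2^2$.

Consider the following projection game. Choose $e$ and $p\in[3]$ uniformly. One player sees $e$ and answers $\mathbf w$. The other sees the variable $v_p$ and answers a bit $\zeta$. They win if $\langle\mathbf h_p,\mathbf w\rangle+b_{e,p}=\zeta$. When the formula is unsatisfiable, the second player's assignment violates at least a third of the equations, so the game has value at most $8/9$.

The system $\Psi$ has one equation over $\mathbb F_2^t$ for each choice of $(e_i,p_i,\mathbf q_i,f_i)_{i\in[t]}$, where $\mathbf q_i\in\mathbb F_2^2$ and $f_i\in\mathbb F_2$. Write $\mathbf v$ for the tuple whose $i$-th entry is variable number $p_i$ of $e_i$, and put $\mathbf q_i'=\mathbf q_i+f_i\mathbf h_{p_i}$. The equation is
$$x_1(\mathbf e,\mathbf q)+x_2(\mathbf e,\mathbf q')+x_3(\mathbf v,\mathbf f)=(f_ib_{e_i,p_i})_{i\in[t]}.\tag{12}$$

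Suppose that an assignment $z$ violates at most a $\xi$ fraction of the original equations. Let $\mathbf w_e$ consist of its values on the first two variables of $e$. Set
$$x_1(\mathbf e,\mathbf q)_i=x_2(\mathbf e,\mathbf q)_i=\langle\mathbf q_i,\mathbf w_{e_i}\rangle,\qquad x_3(\mathbf v,\mathbf f)_i=f_iz_{\mathbf v_i}.$$
Then (12) holds in every coordinate $i$ for which $e_i$ is satisfied. In the second and third parts, let $X(u)$ contain only the assigned value. In the first part, let it contain all vectors that agree with the assigned value in those coordinates. These sets cover every equation, and their average size is at most $(1+\xi)^t$.

Now suppose that the formula is unsatisfiable, and fix any assignment for $\Psi$. The probability that (12) holds is the average, over $\boldsymbol\mu\in\mathbb F_2^t$, of
$$E_{\boldsymbol\mu}=\mathbb E\Bigl[F_1(\mathbf q)F_2(\mathbf q')F_3(\mathbf f)(-1)^{\sum_i\mu_if_ib_{e_i,p_i}}\Bigr],\qquad F_j=(-1)^{\langle\boldsymbol\mu,x_j\rangle}.$$
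Here $F_1$ and $F_2$ depend on $\mathbf e$, and $F_3$ depends on $\mathbf v$. For fixed $\mathbf e$ and $\mathbf p$, the expectation over $\mathbf q$ and $\mathbf f$ equals
$$\sum_{\mathbf w\in(\mathbb F_2^2)^t}\widehat F_1(\mathbf w)\widehat F_2(\mathbf w)\widehat F_3(\pi(\mathbf w)),\qquad\pi(\mathbf w)_i=\langle\mathbf h_{p_i},\mathbf w_i\rangle+\mu_ib_{e_i,p_i}.$$
By the Cauchy–Schwarz inequality and Parseval's identity,
$$E_{\boldsymbol\mu}^2\le\mathbb E_{\mathbf e,\mathbf p}\sum_{\mathbf w}\widehat F_1(\mathbf w)^2\,\widehat F_3(\pi(\mathbf w))^2.$$

Let the first player answer $\mathbf w$ with probability $\widehat F_1(\mathbf w)^2$, and let the second answer $\boldsymbol\zeta$ with probability $\widehat F_3(\boldsymbol\zeta)^2$. The right side above is the probability that $\pi(\mathbf w)=\boldsymbol\zeta$. On this event the players win every coordinate with $\mu_i=1$. After fixing the questions in the other coordinates, (F3) bounds its probability by $\alpha_0^{|\boldsymbol\mu|}$, where $|\boldsymbol\mu|$ is the Hamming weight. Thus
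$$\operatorname{val}(\Psi)\le\mathbb E_{\boldsymbol\mu}\,\alpha_0^{|\boldsymbol\mu|/2}=\alpha^t.$$

**The case $k=2$.** Put $D=32$. Take an instance of (F4) with $\delta=1/32$ and $\varepsilon\le\xi/(2D)$, and let it have $m$ edges. Choose a left vertex $u$ with probability $\deg(u)/m$, and then choose $D$ independent uniform edges $e_1,\dots,e_D$ at $u$. Let their right endpoints be $v_1,\dots,v_D$.

For every possible tuple, introduce a left variable and the $D$ equations
$$x(e_1,\dots,e_D)+x(v_i)=c_{e_i},\qquad i\in[D].$$
Include each of these equations $\lceil m^D\deg(u)^{1-D}\rceil$ times. The resulting system $\Psi_0$ has polynomial size. In it, each tuple has at most twice the probability that it has in the sampling experiment.

Suppose that an assignment violates at most an $\varepsilon$ fraction of the original edges. Give each right variable the set $\{x(v)\}$, and give each tuple the set $\{x(v_i)+c_{e_i}:i\in[D]\}$. These sets cover every equation. The size of the latter set is at most one plus the number of violated edges in the tuple. Its average is thus at most $1+2D\varepsilon\le1+\xi$.

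Suppose instead that the original value is at most $\delta$, and fix any assignment to the right variables. Let $p_u$ be the largest fraction of edges at $u$ that share one value of $x(v)+c_e$. Then $\mathbb E\,p_u\le\delta$.

For a sampled tuple, let $f$ be the largest fraction of its equations that can be satisfied simultaneously. Then $f^2$ is at most the fraction of ordered pairs $(i,i')$ with $x(v_i)+c_{e_i}=x(v_{i'})+c_{e_{i'}}$. Consequently,
$$\mathbb E f^2\le\frac1D+\mathbb E\,p_u\le\frac1{16},$$
and $\operatorname{val}(\Psi_0)\le2\,\mathbb Ef\le1/2$.

Let $\Psi$ be the $t$-fold product of $\Psi_0$, whose variables, values and equations are $t$-tuples. In the first case, products of the sets above show that $\Psi$ is $(1+\xi)^t$-coverable. In the second case, $\Psi$ is the parallel repetition of a projection game of value at most $1/2$, so (F3) gives $\operatorname{val}(\Psi)\le\alpha_0^t\le\alpha^t$. ∎
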